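# A Short Proof of a Corrected LMI Criterion for Leader-Following Consensus under Multiple Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gholami stated a linear matrix inequality (LMI) criterion for leader-following consensus of high-order linear agents under an integral sliding mode protocol. It assumes bounded matched perturbations and bounded link delays whose rates are bounded below one. The printed LMIs add up the matrices of different delays. We show by a network of three followers that this criterion is false, even after two misprints are corrected. With those corrections, we prove it for distinct delays when each delay keeps its own block in the LMIs. We also prove it in the summed form when the leader links share one delay and the follower links share another. The proof evaluates each LMI at one vector and integrates once, without a Lyapunov–Krasovskii functional.

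**Index Terms**—Multi-agent systems, consensus, time-varying delays, integral sliding mode, linear matrix inequalities.

## I. Introduction

Multi-agent systems (MASs) coordinate through information exchanged over a network. In the leader-following problem, every agent must approach the state of a reference agent that only some of them observe. The task becomes harder when the agents are perturbed and each link has its own time-varying delay.

For single integrators on undirected graphs, the margin for a common constant delay also covers unequal constant delays [2]. For high-order agents with unequal time-varying delays, LMI criteria were derived from Lyapunov–Krasovskii functionals in [3], [4]. Gholami [1] combined a delayed linear protocol with the integral sliding mode of Utkin and Shi [5] to reject matched perturbations, and this combination was also applied to microgrids [6]. The main result of [1], its Theorem 3, is argued through a five-term functional, repeated bounds on cross terms and a Schur complement. We know of no other proof or earlier correction of it.

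Delays can also be handled by the input–output method, which rests on two $L_2$ bounds for the delay operator [7]–[10]. These bounds are combined with a small-gain theorem, with integral quadratic constraints, or with a dissipation inequality over a finite horizon [11]. Our proof belongs to the last kind, and neither the bounds nor this way of using them is new.

Theorem 3 of [1] cannot be proved as printed, because it is false. Besides two misprints, its LMIs sum matrices that belong to different delays, and these matrices can cancel. We give a counterexample and prove the corrected statement, in which the sums become block rows and block diagonals. The classes of agents, graphs, perturbations and delays are not narrowed, and the conclusion is the same. The proof is short because the corrected LMIs, evaluated at suitable vectors, already form the required dissipation inequality. It needs no functional, Schur complement, frequency-domain argument or general stability theorem.

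Section II collects the preliminaries and Section III states the problem. Section IV presents the protocol and the corrected theorem. Section V compares the two forms of the LMIs, Section VI gives the data of the counterexample, and Section VII concludes. The proofs of the lemmas and theorems are in the Appendix.

## II. Preliminaries

A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $\mathrm j^2=-1$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_S^2=v'Sv$ for a symmetric matrix $S>0$. The followers are numbered $1,\dots,N$ and the leader is agent $0$. A pair $(i,j)$ is a link if follower $i$ receives the state of agent $j$. Its weight is $\alpha_{ij}$, and $\alpha_{ij}=0$ when the link is absent. We call $(i,0)$ a *leader link* and every other link a *follower link*.

The first lemma contains the two classical bounds [7]–[9]. Its proof is included.

**Lemma 1.** *Let $v$ be a $C^1$ vector function on $[0,\infty)$ and let $S>0$. Let $h:[0,\infty)\to[0,\tau]$ be Lipschitz with $\dot h\le d<1$ almost everywhere, and put $y(t)=v(t-h(t))$ for $t\ge\tau$. Then, for all $T\ge\tau$,*

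$$
(1-d)\int_\tau^T\|y\|_S^2\,dt\le\int_0^T\|v\|_S^2\,dt,\qquad
\int_\tau^T\|y-v\|_S^2\,dt\le\tau^2\int_0^T\|\dot v\|_S^2\,dt. \tag{1}
$$

The second is the strict bounded real lemma [12]. It is used only for the counterexample.

**Lemma 2.** *If $F$ is Hurwitz and $\sup_{\theta\in\mathbb R}\|C(\mathrm j\theta I-F)^{-1}G\|<1$, then some $P>0$ satisfies*

$$F'P+PF+C'C+PGG'P<0 .$$

## III. Problem Statement

The followers and the leader obey

$$
\dot x_i=Ax_i+Bu_i+B\omega_i\quad(i=1,\dots,N),\qquad \dot x_0=Ax_0, \tag{2}
$$

with states in $\mathbb R^n$, scalar controls $u_i$ and scalar perturbations $\omega_i$. As in [1], $A$ is the companion matrix with last row $[-a_1,\dots,-a_n]$ and $B=[0,\dots,0,b]'$, where $a_1,\dots,a_n,b>0$.

**Assumption 1.** The perturbations are measurable, and $|\omega_i(t)|\le\Gamma<\infty$ for all $i$ and $t$.

The objective is

$$
\|x_i(t)-x_0(t)\|\to0\quad\text{as }t\to\infty,\qquad i=1,\dots,N. \tag{3}
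$$

## IV. Distributed Consensus Protocol and Main Result

Given row gains $k_{ij}$, link delays $\tau_{ij}(t)$ and a constant $\rho>\Gamma$, the protocol is

$$
u_i=\bar u_i-\rho\operatorname{sign}(s_i),\qquad
\bar u_i(t)=-\sum_{j=0}^N\alpha_{ij}k_{ij}\big(x_i(t-\tau_{ij}(t))-x_j(t-\tau_{ij}(t))\big), \tag{4}
$$

$$
s_i=\mathbf 1'x_i+z_i,\qquad \dot z_i=-\mathbf 1'(Ax_i+B\bar u_i),\qquad z_i(0)=-\mathbf 1'x_i(0). \tag{5}
$$

Solutions are understood in the sense of Filippov. They are locally absolutely continuous for $t\ge0$, and $\operatorname{sign}(s_i)$ stands for a measurable $\nu_i(t)\in[-1,1]$ with $\nu_is_i=|s_i|$. Initial histories are continuous.

Partition the links into classes $\mathcal E_1,\dots,\mathcal E_r$ so that all links in $\mathcal E_q$ have the same delay $h_q(t)$. The classes with $q\in I_1$ consist of leader links, and the remaining classes, $q\in I_2$, consist of follower links. A class may be a single link.

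**Assumption 2.** Each $h_q$ is Lipschitz, $0\le h_q(t)\le\tau$ for a constant $\tau>0$, and $\dot h_q\le d_q<1$ almost everywhere.

Let $A_0=\operatorname{diag}(A,\dots,A)$. Define $D_q\in\mathbb R^{Nn\times Nn}$ by its action on $v=[v_1',\dots,v_N']'$, with $v_0=0$:

$$
(D_qv)_i=-B\sum_{j:\,(i,j)\in\mathcal E_q}\alpha_{ij}k_{ij}(v_i-v_j).
$$

In [1], the $D_q$ are called $\hat A_l$ and $\tilde A_p$, and $\tau$ is called $\tau^\star$. For symmetric positive definite matrices $P,Q_q,R_q$ of size $Nn$, set

$$
F=A_0+\sum_qD_q,\qquad H=\sum_qR_q,\qquad M_1=F'P+PF+\sum_qQ_q .
$$

The LMIs are

$$
\begin{bmatrix}
M_1+3\tau A_0'HA_0&\tau P\mathbf D_1&\tau P\mathbf D_2\\
*&-\tau\mathbf R_1&0\\
*&*&-\tau\mathbf R_2
\end{bmatrix}<0, \tag{6}
$$

$$
3\tau\,\mathbf D_g'H\mathbf D_g-\mathbf Q_g<0,\qquad g=1,2, \tag{7}
$$

where the terms of an empty group $I_g$ are omitted. In the *block form* of these LMIs,

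$$
\mathbf D_g=\operatorname{row}_{q\in I_g}(D_q),\qquad
\mathbf R_g=\operatorname{diag}_{q\in I_g}(R_q),\qquad
\mathbf Q_g=\operatorname{diag}_{q\in I_g}\big((1-d_q)Q_q\big).
$$

In the *summed form*, which is the one printed in [1],

$$
\mathbf D_g=\sum_{q\in I_g}D_q,\qquad
\mathbf R_g=\sum_{q\in I_g}R_q,\qquad
\mathbf Q_g=\sum_{q\in I_g}(1-d_q)Q_q .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\rho>\Gamma$. Suppose that either*

*(a) the LMIs (6)–(7) are feasible in block form; or*

*(b) they are feasible in summed form, all leader links have a common delay, and all follower links have a common delay.*

*Then, for every continuous initial history, the closed loop (2), (4), (5) has a unique solution on $[0,\infty)$, and this solution satisfies (3).*

**Remark 1.** Two misprints of [1] have been corrected above.

First, [1, Eq. (18)] has $\mathbf Q_1$ in place of $\mathbf Q_2$ in the case $g=2$ of (7). The derivation in [1, Eq. (77)] uses $\mathbf Q_2$.

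Second, [1, Eq. (14)] has $+\mathbf 1'Ax_i$ in $\dot z_i$, whereas [1, Eq. (47)] requires the sign in (5). The printed sign can prevent consensus for all delays. Take $n=1$, $A=-2$, $B=1$, $\omega_i=0$, and all links present with unit weights and gains. Then $x_0=0$, $x_i=\rho/3$, $s_i=-\rho t/3$ is a solution.

**Remark 2.** In [1] it is also assumed that the graph is connected, that the leader is globally reachable, that $\tau_{ij}=\tau_{ji}$, and that $\dot h_q\ge-d_q$. Theorem 1 does not need these hypotheses.

## V. Feasibility of the LMIs

The block form implies the summed form, as one sees by restricting its quadratic forms to vectors whose components agree within each group.

Each form is feasible for some $\tau>0$ exactly when $F$ is Hurwitz. Indeed, (6) gives $F'P+PF<0$. Conversely, if $F$ is Hurwitz, choose $P$ with $F'P+PF=-I$, and take $R_q=I$ and $Q_q=I/(2r)$. The Schur complement of the lower blocks in (6) is then $-I/2+O(\tau)$, and the left side of (7) is $-\mathbf Q_g+O(\tau)$. Passing to the block form therefore excludes no choice of gains, although it can lower the certified delay bound.

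The next result shows that some correction is unavoidable.

**Theorem 2.** *There is a system (2), (4), (5) with $N=n=3$, satisfying Assumptions 1 and 2 with $\rho>\Gamma$ and $d_q>0$, that has the following properties.*

1. *All leader and follower links are present, and all gain entries are positive.*
2. *The matrices $A$ and $A-B\alpha_{i0}k_{i0}$ are Hurwitz.*
3. *The delays are constant, symmetric and smaller than $\tau$.*
4. *The summed LMIs are feasible, with or without the first correction of Remark 1.*
5. *Some solution has an unbounded tracking error.*

**Remark 3.** The sums enter the argument of [1] at its Eq. (77), where differently delayed states are taken out of a sum as though they were one vector. Keeping those states apart leads to the block form of (7). Moreover, the condition $H_1<0$ reached in [1, Eq. (85)] is equivalent, by a Schur complement, to the block form of (6).

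## VI. Verification of Results

The system in Theorem 2 is a small perturbation of the following one, which can be checked by hand. Take three followers, all links present with unit weights, $\omega_i=0$, and

$$
A=\begin{bmatrix}0&1&0\\0&0&1\\-1.2&-1.4&-1.2\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
\begin{aligned}k_{12}&=[\,0.2\ \ 0.2\ \ 1\,],\\ k_{13}&=[\,1\ \ 0\ \ 0\,].\end{aligned} \tag{8}
$$

All other gains are zero. Let $\tau_{13}=\tau_{31}=\sigma=\arcsin0.6\approx0.6435$, and let all other delays be zero. Set $\tau=0.65$ and $d_q=0$.

Put $x_0=x_2=x_3=0$ and $x_1=[\xi,\dot\xi,\ddot\xi]'$. With $s_i=\nu_i=0$, the closed loop reduces to

$$
\dddot\xi(t)+2.2\,\ddot\xi(t)+1.6\,\dot\xi(t)+1.4\,\xi(t)+\xi(t-\sigma)=0. \tag{9}
$$

Since $\cos(t-\sigma)=0.8\cos t+0.6\sin t$, the function $\xi=\cos t$ solves (9). Thus (3) fails.

Nevertheless, the summed LMIs are feasible, as the Appendix shows. The reason is that the total gain $k=k_{12}+k_{13}=[\,1.2\ \ 0.2\ \ 1\,]$ satisfies

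$$
kA=-k,\qquad kB=1. \tag{10}
$$

Hence $k$ annihilates the oscillatory modes of $A$, although $k_{12}$ and $k_{13}$ separately do not. The summed LMIs benefit from this cancellation, which the unequal delays destroy.

## VII. Conclusions

The consensus criterion of [1] fails in its printed form. With two misprints corrected, it holds under the original assumptions on perturbations and delays if each delay has its own LMI block. The summed LMIs suffice when each of the two groups of links has a single delay. Both statements follow from one integrated inequality. We do not claim that the block form is the weakest possible repair.

## Appendix

**Proof of Lemma 1.** Bound $1-d$ by $1-\dot h(t)$ and substitute $\theta=t-h(t)$, which is increasing and maps $[\tau,T]$ into $[0,T]$. This gives the first inequality. For the second, the Cauchy–Schwarz inequality gives

$$\|y(t)-v(t)\|_S^2\le\tau\int_{t-\tau}^t\|\dot v(\theta)\|_S^2\,d\theta .$$

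Integrate over $t\in[\tau,T]$, noting that each $\theta\in[0,T]$ occurs for a set of $t$ of length at most $\tau$. ∎

**Proof of Lemma 2.** This is the strict bounded real lemma of [12]. ∎

**Proof of Theorem 1.** In case (b), merge each group $I_g$ into one class, with the matrices $\sum D_q$, $\sum Q_q$, $\sum R_q$ and the rate bound $\min d_q$, all taken over $q\in I_g$. This leaves (6) unchanged and can only increase $\mathbf Q_g$. With one class per group the two forms coincide, so it suffices to treat case (a).

*Step 1: the perturbations cancel.* By (2), (4) and (5), $\dot s_i=b(\omega_i-\rho\nu_i)$. Therefore $s_i\dot s_i\le b(\Gamma-\rho)|s_i|\le0$ almost everywhere. Since $s_i(0)=0$, we obtain $s_i\equiv0$, and so $\rho\nu_i=\omega_i$ almost everywhere. The vector $e$ that stacks the errors $x_i-x_0$ thus satisfies

$$
\dot e=A_0e+\sum_qD_qy_q=Fe+\sum_qD_q(y_q-e),\qquad y_q(t)=e(t-h_q(t)). \tag{11}
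$$

Conversely, every solution of (11) gives a closed-loop solution, with $s_i=0$ and $\nu_i=\omega_i/\rho$. By Picard iteration, the linear equation (11) has a unique solution for each continuous history, and this solution is $C^1$ on $[0,\infty)$.

*Step 2: evaluate the LMIs.* Choose $\varepsilon>0$ such that the matrix in (6) is at most $-\varepsilon I$. Evaluate its quadratic form at the vector with components $e$ and $(y_q-e)/\tau$, $q=1,\dots,r$. By the second expression in (11),

$$
2e'P\dot e+\sum_q\|e\|_{Q_q}^2+3\tau\|A_0e\|_H^2-\frac1\tau\sum_q\|y_q-e\|_{R_q}^2\le-\varepsilon\|e\|^2 .
$$

The first expression in (11) writes $\dot e$ as the sum of three vectors, namely $A_0e$ and $w_g=\sum_{q\in I_g}D_qy_q$ for $g=1,2$. Convexity, followed by (7) evaluated at $(y_q)_{q\in I_g}$, gives

$$
\tau\|\dot e\|_H^2\le3\tau\big(\|A_0e\|_H^2+\|w_1\|_H^2+\|w_2\|_H^2\big)
\le3\tau\|A_0e\|_H^2+\sum_q(1-d_q)\|y_q\|_{Q_q}^2 .
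$$

Adding the two inequalities and using $H=\sum_qR_q$, we obtain

$$
\frac{d}{dt}\|e\|_P^2+\varepsilon\|e\|^2\le
\sum_q\Big[(1-d_q)\|y_q\|_{Q_q}^2-\|e\|_{Q_q}^2\Big]
+\sum_q\Big[\frac1\tau\|y_q-e\|_{R_q}^2-\tau\|\dot e\|_{R_q}^2\Big]. \tag{12}
$$

*Step 3: integrate.* Integrate (12) over $[\tau,T]$ and apply (1) to each bracket:

$$
\|e(T)\|_P^2+\varepsilon\int_\tau^T\|e\|^2dt\le
\|e(\tau)\|_P^2+\sum_q\int_0^\tau\big(\|e\|_{Q_q}^2+\tau\|\dot e\|_{R_q}^2\big)\,dt .
$$

The right side does not depend on $T$. Hence $e$ is bounded and square integrable, and $\dot e$ is bounded by (11). We finish with the device of [13]. The derivative of $\|e\|^3$ has modulus at most $3\|e\|^2\|\dot e\|$, which is integrable, so $\|e\|^3$ has a limit. That limit is zero because $e$ is square integrable. This proves (3). ∎

**Proof of Theorem 2.** *Step 1: the summed LMIs are feasible for the data of Section VI.* Define the column $\beta=[B',0,0]'$ and the row $c=[\,k,\,-k_{12},\,-k_{13}\,]$, both of length nine. Then

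$$
\mathbf D_1=0,\qquad \mathbf D_2=-\beta c,\qquad F=A_0-\beta c,\qquad c\beta=1 .
$$

The matrix $F$ is block upper triangular, with diagonal blocks $A-Bk$, $A$ and $A$. The characteristic polynomials of $A-Bk$ and $A$ are

$$(\lambda+2)(\lambda^2+0.2\lambda+1.2)\quad\text{and}\quad(\lambda+1)(\lambda^2+0.2\lambda+1.2),$$

so $A$ and $F$ are Hurwitz. Only the first block of $(\lambda I-F)^{-1}\beta$ is nonzero, and it equals $(\lambda I-A+Bk)^{-1}B$. By (10) we have $kA=-k$ and $k(A-Bk)=-2k$. Therefore

$$
c(\lambda I-F)^{-1}\beta=\frac1{\lambda+2},\qquad cA_0(\lambda I-F)^{-1}\beta=-\frac1{\lambda+2}.
$$

Let $C$ have the two rows $\sqrt{3\tau}\,cA_0$ and $\sqrt{6\tau}\,c$, and let $G=\sqrt\tau\,\beta$. Then

$$\|C(\mathrm j\theta I-F)^{-1}G\|=\frac{3\tau}{|\mathrm j\theta+2|}\le0.975 .$$

Lemma 2 provides $P>0$ with

$$
F'P+PF+3\tau A_0'c'cA_0+6\tau c'c+\tau P\beta\beta'P<0. \tag{13}
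$$

For $\varepsilon>0$, choose

$$
\mathbf R_1=\varepsilon I,\qquad \mathbf R_2=c'c+\varepsilon I,\qquad
\mathbf Q_1=\mathbf Q_2=3\tau\mathbf D_2'H\mathbf D_2+\varepsilon I,
$$

where $H=c'c+2\varepsilon I$. Divide each of these matrices equally among the classes of its group to obtain $R_q,Q_q>0$. Then (7) holds. Its misprinted version also holds, because $\mathbf Q_1=\mathbf Q_2$.

The Schur complement of the two lower diagonal blocks in (6) is

$$
F'P+PF+2\mathbf Q_2+3\tau A_0'HA_0+\tau\,(c\,\mathbf R_2^{-1}c')\,P\beta\beta'P .
$$

As $\varepsilon\to0$, we have $H\to c'c$, $\mathbf Q_2\to3\tau c'c$ and $c\,\mathbf R_2^{-1}c'=\|c\|^2/(\|c\|^2+\varepsilon)\to1$. The Schur complement thus tends to the left side of (13), and (6) holds for small $\varepsilon$.

*Step 2: positive gains and an unbounded solution.* Fix these $P,Q_q,R_q$. The LMIs are strict, so both versions remain valid for all $(A,k_{ij},d_q)$ in an open neighborhood $U$ of the data of Section VI. Shrink $U$ so that the coefficients $a_1,a_2,a_3$ stay positive and the matrices $A$ and $A-B\alpha_{i0}k_{i0}$ stay Hurwitz.

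The characteristic function of (9),

$$\chi(\lambda)=\lambda^3+2.2\lambda^2+1.6\lambda+1.4+\exp(-\sigma\lambda),$$

vanishes at $\mathrm j$. For $\lambda_0=\eta+\mathrm j$, the equation $\chi(\lambda_0)+\delta_1+\delta_2\lambda_0=0$ has a unique real solution $(\delta_1,\delta_2)$, which tends to zero with $\eta$. Replace $a_1,a_2$ by $a_1+\delta_1,a_2+\delta_2$, with $\eta>0$ small enough that the data remain in $U$. The entire function

$$
\Delta(\lambda)=\det\Big(\lambda I-A_0-\sum_qD_q\exp(-\lambda h_q)\Big)
$$

now vanishes at $\lambda_0$, and it is not identically zero.

Next, raise every zero gain entry and every $d_q$ to a small positive value, again staying in $U$. The function $\Delta$ depends continuously on the gains, uniformly on compact sets. By Rouché's theorem, it keeps a zero $\lambda_1$ with $\operatorname{Re}\lambda_1>0$ if that value is small enough.

Let $v\ne0$ be a corresponding null vector. The real or the imaginary part of $\exp(\lambda_1t)v$ is an unbounded solution of (11). Step 1 of the proof of Theorem 1 does not use the LMIs, and it shows that this function is the tracking error of a closed-loop solution. ∎
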